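# Almost Every Locally Possible Length Occurs in Quadratic Word Equations with Regular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of lengths that one variable takes over all solutions of a quadratic system of word equations with regular constraints. This set need not be ultimately periodic. For one explicit system, it is ultimately periodic exactly when there are finitely many twin primes. We prove that the failure of periodicity is always confined to a set of density zero. Call $n$ locally possible if, for every modulus $q$, the variable has length congruent to $n$ modulo $q$ in some solution. The locally possible numbers form a computable ultimately periodic set, and all of them occur, apart from a set of density zero. In particular, the set of lengths has a computable rational density. The theorem holds for every linear combination of lengths and letter counts with nonnegative integer coefficients. Its analogue for a pair of such combinations is false.

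## 1 Introduction

Makanin proved that the satisfiability of word equations is decidable [14]. String solvers must also handle constraints on lengths, and undecidability of the combined problem has recently been announced [10, 15]. It is therefore useful to know how much length information can be extracted from an equation in a form that an arithmetic solver accepts.

The standard test case is that of *quadratic* systems, where no variable occurs more than twice. Le [12] represents their solutions by a cyclic reduction tree and applies Parikh's theorem to it. He concludes that the lengths of each single variable are described by a finite automaton [12, Sect. 6]. Lin and Majumdar [13] showed that the joint lengths of two variables need not be Presburger-definable. In their example, however, each variable on its own takes every length.

In this work we ask how far the lengths of one variable can be from an ultimately periodic set. The conclusion of [12] is false as stated: in the equation $zz=xabyyabx$, the values of $|z|+2$ are exactly the composite numbers. We show that it becomes true, for every quadratic system with regular constraints, once a set of density zero is disregarded.

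*Contributions.*

- We prove a density-one local–global principle for one length, or one nonnegative linear form, over a quadratic system with arbitrary regular constraints (Theorem 1).
- For such systems we compute an ultimately periodic superset of the set of values that is optimal up to finitely many elements. We also compute the density of the set of values (Corollary 1).
- We give systems whose exceptions come from the primes, the twin primes and the odd squares, and we show that the principle fails in dimension two (Propositions 1, 4 and 5).

*Organization.* Sect. 2 fixes notation, and Sect. 3 explains the approach on an example. Sect. 4 analyses the cycles of the reduction graph. Sect. 5 proves the main theorem, and Sect. 6 shows its limits. Sect. 7 discusses related work. The four lemmas are proved in the Appendix.

## 2 Preliminaries

**Syntax and Semantics.** Let $\Sigma$ be a finite alphabet, $X$ a finite set of variables, and $\Omega=X\cup\Sigma$ the set of *symbols*. A word equation has the form $U=V$ with $U,V\in\Omega^*$. A *quadratic constraint* $\pi$ is a finite system of equations in which each variable occurs at most twice in total, together with finitely many memberships $x\in R$ in regular languages. A *solution* is a morphism $h:\Omega^*\to\Sigma^*$ that fixes the letters and satisfies all equations and memberships. Variables may be empty.

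**Spectra.** We write $\mathbb N=\{0,1,2,\dots\}$. A *weight* is a function
$$\omega(h)=\sum_{x\in X,\,a\in\Sigma}c_{x,a}\,|h(x)|_a\qquad(c_{x,a}\in\mathbb N),$$
where $|u|_a$ counts the occurrences of $a$ in $u$. The length of a variable is a weight. The *spectrum* and the *local spectrum* of $(\pi,\omega)$ are
$$S=\{\omega(h)\mid h\text{ solves }\pi\},\qquad 
\widehat S=\{n\in\mathbb N\mid S\cap(n+q\mathbb Z)\ne\emptyset\text{ for all }q\ge1\}.$$

**Classes.** A *class* is a set $r+q\mathbb Z$ with $q\ge1$. The *density* of a set of integers is the natural density of its nonnegative part. The set $S$ *fills* a class $C$ if $C\setminus S$ has density zero.

A family of classes *exhausts* $C$ if, for every $\varepsilon>0$, finitely many of its members cover $C$ up to a set of density less than $\varepsilon$. Exhaustion is transitive. If $S$ fills every member of a family that exhausts $C$, then $S$ fills $C$.

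**Multi-affine Polynomials.** A polynomial is *multi-affine* if it has degree at most one in each variable. Its coefficients will be integers or integer matrices. We write $\langle f\rangle$ for the additive group generated by the coefficients of the nonconstant monomials of $f$, and we put $C_f=f(0)+\langle f\rangle$. All values of $f$ at integer points lie in $C_f$. For scalar $f$, the set $C_f$ is a class unless $f$ is constant.

**Problem Definition.**

> PROBLEM: LOCAL-SPECTRUM.
> INPUT: A quadratic constraint $\pi$ and a weight $\omega$.
> QUESTION: What is $\widehat S$, and how much of it belongs to $S$?

## 3 Overview and Illustration

### 3.1 Illustrative Example

Throughout the examples, $\Sigma=\{a,b\}$. A number is *composite* if it is a product of two integers greater than 1. Our first example is built from the equation $xaby=yabx$ of [13].

**Proposition 1.** *For the equation $zz=xabyyabx$ and the weight $|z|$, we have $S=\{n\mid n+2\text{ is composite}\}$.*

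*Proof.* Comparing lengths gives $z=xaby=yabx$. Hence $zab=(xab)(yab)=(yab)(xab)$, so $xab$ and $yab$ are powers of a common word $u$. As $u$ contains both letters, $|z|+2$ is composite. Conversely, for $i,j\in\mathbb N$ take $u=a^{i+1}b$, $xab=u$ and $yab=u^{j+1}$. This gives a solution with $|z|+2=(i+2)(j+2)$. ∎

This set is not ultimately periodic. Since finite-index EDT0L languages have semilinear Parikh images, the finite-index description in [12, Sect. 4.4] cannot hold for this equation.

### 3.2 Outline of the Proof

In the example, $S$ is the range of the multi-affine polynomial $ij+2i+2j+2$. Each fixed $i$ gives an arithmetic progression. No finite number of these progressions covers $S$, but together they exhaust $\mathbb Z$. Lemma 4 shows that every nonconstant multi-affine polynomial exhausts its class in this way.

In general, cycles of the reduction graph can make lengths grow exponentially, so they do not directly give polynomials. We single out certain cycles, called *twists*, whose powers are affine in the exponent. Products of twists give multi-affine families of solutions. The main step is to show that, modulo the coefficients of one such family, *all* cycles at a node are described by finitely many affine maps (Proposition 3). Two applications of Lemma 4 then give the theorem.

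## 4 The Cycles of the Reduction Graph

### 4.1 Constructing the Graph

We use the classical Nielsen graph with regular constraints [9, 13]. First join the equations into one, using a fresh separator letter that the variables are forbidden to contain. Fix a morphism from $\Sigma^*$ to a finite monoid $\mathbb M$ that recognises all the regular languages involved.

A *node* is a triple $E=(U,V,\mu)$, where $\mu:\Omega^*\to\mathbb M$ extends this morphism. A solution of $E$ satisfies $h(U)=h(V)$ and $\mu(h(x))=\mu(x)$ for all $x\in X$. The solutions of $\pi$ are those of finitely many *root* nodes, one for each $\mu$ compatible with the memberships.

The *heads* of $E$ are the first symbols of $U$ and $V$. Each edge carries a substitution $\sigma$, which fixes all symbols not mentioned below.

- **Match.** If the heads are equal, delete both. Here $\sigma$ is the identity.
- **Erase.** If a variable $y$ occurs in $UV$ and $\mu(y)=1$, apply $\sigma(y)=\epsilon$.
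- **Reduce.** If one head is a variable $y$ and the other is a symbol $c\neq y$, let $\sigma(y)=cy$. Write $\sigma(U)=cU'$ and $\sigma(V)=cV'$. Move to any $(U',V',\mu')$ with $\mu'\circ\sigma=\mu$. We call $y$ the *winner* and $c$ the *loser*.

A node is *terminal* if $U=V=\epsilon$.

**Proposition 2.** *Finitely many nodes are reachable from the roots. The solutions of $\pi$ are exactly the maps $h'\circ\sigma_m\circ\dots\circ\sigma_1$, where $\sigma_1,\dots,\sigma_m$ label a walk from a root to a terminal node and $h'$ solves that node.*

*Proof.* No edge increases the number of occurrences of any symbol, which gives finiteness. If $h'$ solves the target of an edge, then $h'\circ\sigma$ solves its source.

Conversely, let $h$ solve a nonterminal node. If an occurring variable is empty under $h$, erase it. Otherwise both sides have a head. Either the heads match, or one is a variable $y$ whose value begins with the value of the other. In the latter case, reduce and remove that prefix from $h(y)$. Each step decreases $|h(U)|+|UV|$. ∎

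Let $M_\sigma$ be the $\Omega\times\Omega$ matrix whose $(s,t)$ entry counts $t$ in $\sigma(s)$. Let $\Lambda_h$ be the $\Omega\times\Sigma$ matrix with entries $|h(s)|_a$. Then $\Lambda_{h\circ\sigma}=M_\sigma\Lambda_h$, and we regard $\omega$ as a linear function of $\Lambda_h$.

The *matrix of a walk* is $M_{\sigma_1}\cdots M_{\sigma_m}$. We write $\Gamma(E)$ for the monoid of matrices of closed walks at $E$.

### 4.2 Players and Twists

Fix a strongly connected component $\mathcal C$ with at least one edge. All its edges preserve $|UV|$, so they are reductions whose winner occurs twice. Such an edge removes the loser from the head of its side and inserts it immediately before the other occurrence of the winner.

The matrix of this edge is $I+e_ye_c^{\mathsf T}$, where $e_s$ is the unit column vector of $s$. Thus the matrix of every walk in $\mathcal C$ has determinant 1 and is entrywise at least $I$.

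Following [8], a *player* is a variable that wins on some edge of $\mathcal C$. It is *balanced* at a node if it occurs once on each side. For $w\in\Omega^*$, let $\bar w$ be the row vector counting the symbols of $w$.

**Lemma 1.** *Let $E\in\mathcal C$. Suppose that one side begins with a player $y$ and the other begins with $wy$. Then $T=I+\kappa e_y\bar w$ belongs to $\Gamma(E)$ for some $\kappa\ge1$. If $\mathcal C$ has at least two players, then $w$ contains a player.*

We call $T$ a *twist* at $E$. Since $y$ does not occur in $w$, we have $T^k=I+k\kappa e_y\bar w$.

For $E\in\mathcal C$ we define two rational vector spaces:
$$\mathcal D(E)=\operatorname{span}\{Pe_y\},\qquad \mathcal P(E)=\operatorname{span}\{\bar wQ\}.$$
Here $(y,w)$ ranges over the twists at all nodes $E'\in\mathcal C$. The matrices $P$ and $Q$ range over the walks from $E$ to $E'$ and from $E'$ to $E$, respectively.

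If $P$ is the matrix of any walk in $\mathcal C$ from $E$ to $E'$, then $P\mathcal D(E')\subseteq\mathcal D(E)$ and $\mathcal P(E)P\subseteq\mathcal P(E')$. The matrices are invertible and $\mathcal C$ is strongly connected, so comparing dimensions gives
$$P\,\mathcal D(E')=\mathcal D(E),\qquad \mathcal P(E)\,P=\mathcal P(E').\tag{1}$$

Let $\mathcal K(E)$ be the additive group of integer matrices with columns in $\mathcal D(E)$ and rows in $\mathcal P(E)$. By (1), $\gamma\mathcal K(E)=\mathcal K(E)=\mathcal K(E)\gamma$ for all $\gamma\in\Gamma(E)$.

A *family at $E$* is a multi-affine matrix polynomial $\Theta$ such that $\Theta(k)\in\Gamma(E)$ for every tuple $k$ of natural numbers.

**Lemma 2.** *For $E\in\mathcal C$, there are a family $\Theta$ at $E$ and an integer $\ell\geq1$ with $\ell\,\mathcal K(E)\subseteq\langle\Theta\rangle$.*

The next lemma says that closed walks grow at most linearly in the directions that twists do not affect. The annihilator $\mathcal D(E)^\perp$ consists of row vectors, and $\mathcal P(E)^\perp$ consists of column vectors.

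**Lemma 3.** *Fix $E\in\mathcal C$, $\varphi\in\mathcal D(E)^\perp$ and $\lambda\in\mathcal P(E)^\perp$. If $\gamma$ is the matrix of a closed walk of length $m\geq1$ at $E$, then $\|\varphi\gamma\|=O(m)$ and $\|\gamma^{-1}\lambda\|=O(m)$.*

### 4.3 Closed Walks Modulo Twists

**Proposition 3.** *For every node $E$, one can compute an additive group $\mathcal N$ of integer matrices and finitely many integer affine maps $\Phi:\mathbb Z^s\to\mathbb Z^{\Omega\times\Omega}$ with the following properties.*

*(a) Every $\gamma\in\Gamma(E)$ lies in $\Phi(\mathbb Z^s)+\mathcal N$ for one of the maps $\Phi$.*

*(b) For every $\Phi$ and every $d\in\mathbb N^s$, some family $\Theta'$ at $E$ satisfies $\Theta'(0)\in\Phi(d)+\mathcal N$ and $\mathcal N\subseteq\langle\Theta'\rangle$.*

*Proof.* If $E$ lies on no cycle, take $\mathcal N=0$ and $\Phi=I$. Otherwise we omit $E$ from the notation. Take $\Theta$ and $\ell$ from Lemma 2, and put
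$$\mathcal N=\ell\mathcal K,\qquad \Gamma_1=\{\gamma\in\Gamma\mid\gamma\equiv I\pmod{3\ell}\}.$$
Every element of $\Gamma$ has a positive power in $\Gamma_1$. After multiplying $\Theta$ by a power of $\Theta(0)$, we may assume that $\Theta(0)\in\Gamma_1$. The inclusion $\mathcal N\subseteq\langle\Theta\rangle$ is preserved.

*Step 1.* We show that
$$(\gamma-I)(\delta-I)\in\mathcal N\qquad\text{for all }\gamma,\delta\in\Gamma_1.\tag{2}$$
Consider the right action on $\mathcal D^\perp$, which is invariant by (1). By Lemma 3, the powers $\gamma^m$ grow at most linearly there, so all eigenvalues have modulus at most 1.

The matrix $(\gamma-I)/3$ is integral. Its restriction to the rational subspace $\mathcal D^\perp$ therefore has an integer characteristic polynomial, whose roots have modulus at most $2/3$. All these roots must be zero, so $\gamma$ is unipotent on $\mathcal D^\perp$. Linear growth now forces $(\gamma-I)^2=0$ there. The same holds for $\delta$, so on $\mathcal D^\perp$ we have
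$$\gamma^m\delta^m=I+m(\gamma-I)+m(\delta-I)+m^2(\gamma-I)(\delta-I).$$
By Lemma 3 again, the last term vanishes.

The same argument applies to the inverses acting on $\mathcal P^\perp$. It shows that
$$(\gamma^{-1}-I)(\delta^{-1}-I)=\gamma^{-1}(\gamma-I)(\delta-I)\delta^{-1}$$
vanishes on $\mathcal P^\perp$, and hence so does $(\gamma-I)(\delta-I)$. This product therefore lies in $\mathcal K$. Its entries are divisible by $\ell$, which proves (2).

*Step 2.* Let $\mathcal H$ be the additive group generated by $\{\delta-I\mid\delta\in\Gamma_1\}$. Choose $\delta_1,\dots,\delta_s\in\Gamma_1$ such that the matrices $\delta_j-I$ generate $\mathcal H$. By (2), for $H,H'\in\mathcal H$,
$$(I+H)(I+H')\equiv I+H+H'\pmod{\mathcal N}.\tag{3}$$
Let $g$ range over representatives in $\Gamma$ of the residues of $\Gamma$ modulo $3\ell$. Define
$$\Phi_g(d)=g\Big(\Theta(0)+\sum_j d_j(\delta_j-I)\Big).$$
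Then $\Phi_g(\mathbb Z^s)=g(I+\mathcal H)$.

For (a), let $\gamma\equiv g\pmod{3\ell}$, and choose $e\geq1$ with $g^e\in\Gamma_1$. Then $\gamma=g\,(g^e)^{-1}(g^{e-1}\gamma)$, where $g^{e-1}\gamma\in\Gamma_1$. By (3), $(g^e)^{-1}\equiv I-(g^e-I)$ modulo $\mathcal N$. Hence $\gamma\in g(I+\mathcal H)+\mathcal N$.

For (b), take $\Theta'=g\,\delta_1^{d_1}\cdots\delta_s^{d_s}\,\Theta$. The first requirement follows from (3). The second holds because multiplication by an element of $\Gamma$ maps $\mathcal N$ onto itself.

*Step 3.* It remains to check effectiveness. In a finite graph labelled by integer matrices, one can compute finitely many walks whose matrices generate the same additive group as all walks between two given nodes. Start with the empty walk. Keep any one-edge extension of a kept walk that enlarges the group at its endpoint. This stops because ascending chains of subgroups of $\mathbb Z^n$ stabilise.

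This procedure gives $\mathcal D$, $\mathcal P$ and $\mathcal K$. The family in Lemma 2 is a finite product of walks and powers of twists, so a search finds $\Theta$ and $\ell$.

Finally, apply the procedure to the graph that also records the current matrix modulo $3\ell$, with an extra diagonal entry 1 added to each label. This gives the representatives $g$. It also gives $\delta_1,\dots,\delta_s$ such that every $\delta\in\Gamma_1$ is an integer combination $\sum n_j\delta_j$ with $\sum n_j=1$, as required. ∎

## 5 The Local–Global Theorem

The number-theoretic input is the following consequence of Dirichlet's theorem on primes in arithmetic progressions.

**Lemma 4.** *Let $f=xA(y_1,\dots,y_m)+B(y_1,\dots,y_m)$ be a multi-affine integer polynomial with $A\neq0$. Then the classes $B(a)+A(a)\mathbb Z$, for $a\in\mathbb N^m$ with $A(a)\ne0$, exhaust $C_f$.*

Suppose that all values of $f$ at natural arguments lie in $S\subseteq\mathbb N$. Then every nonzero slope $A(a)$ is positive, and $S$ contains all large elements of the corresponding class. We obtain:

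$(\ast)$ *If a nonconstant multi-affine integer polynomial $f$ maps all tuples of natural numbers into $S$, then $S$ fills $C_f$.*

**Theorem 1.** *Let $\pi$ be a quadratic system with regular constraints, and let $\omega$ be a weight with coefficients in $\mathbb N$. One can compute a finite set $F\subseteq S$ and finitely many classes $C_1,\dots,C_p$ such that*
$$\widehat S=F\cup\big((C_1\cup\dots\cup C_p)\cap\mathbb N\big).$$
*Moreover, $\widehat S\setminus S$ has density zero.*

*Proof.* Take a walk from a root to a terminal node. Cut it at its last visit to the root, follow the next edge, and repeat from the new node. Its matrix takes the form $\gamma_1M_1\cdots\gamma_rM_r$. Here $M_1,\dots,M_r$ label a simple path $E_1,\dots,E_{r+1}$, and $\gamma_i\in\Gamma(E_i)$. There are finitely many simple paths.

At a terminal node, the variables range independently over regular languages. By Parikh's theorem, the matrices $\Lambda_h$ of its solutions form a computable finite union of sets $\{\Lambda(t)\mid t\in\mathbb N^u\}$, with $\Lambda$ an integer affine map.

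Choose a simple path and one such $\Lambda$. At each $E_i$ with $i\le r$, take the group $\mathcal N_i$ and one map $\Phi_i$ from Proposition 3. Define
$$f(d,\nu,t)=\omega\Big((\Phi_1(d_1)+\nu_1)M_1\cdots(\Phi_r(d_r)+\nu_r)M_r\,\Lambda(t)\Big),$$
where $\nu_i\in\mathcal N_i$ is written in coordinates with respect to a basis. The factors are affine in disjoint sets of variables, so $f$ is multi-affine. We obtain finitely many polynomials $f$, all computable. By Propositions 2 and 3(a), the sets $C_f$ cover $S$.

Fix one $f$, and fix tuples $d,t$ of natural numbers. Take families $\Theta_i$ from Proposition 3(b), in disjoint variables, and put
$$G(k)=\omega\big(\Theta_1(k_1)M_1\cdots\Theta_r(k_r)M_r\,\Lambda(t)\big).$$
This multi-affine polynomial maps natural tuples into $S$.

Since $\Theta_i(0)\in\Phi_i(d_i)+\mathcal N_i$, we have $G(0)=f(d,\nu,t)$ for some $\nu$. For arbitrary $\nu$, write $\Phi_i(d_i)+\nu_i=\Theta_i(0)+\nu_i'$, where $\nu_i'\in\mathcal N_i\subseteq\langle\Theta_i\rangle$, and expand the product. Every term containing some $\nu_i'$ is an integer combination of nonconstant coefficients of $G$. Hence
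$$f(d,\nu,t)\in C_G\qquad\text{for all }\nu.\tag{4}$$

**Case 1: $f$ does not depend on $\nu$.** Then $f(d,\nu,t)=G(0)\in S$ for all natural $d,t$. If $f$ is constant, put its value into $F$. Otherwise $S$ fills $C_f$ by $(\ast)$.

**Case 2: $f$ depends on some coordinate of $\nu$.** Apply Lemma 4 with this coordinate as $x$. Each resulting class arises from fixed natural $d,t$, so by (4) it lies in the corresponding $C_G$. That $G$ is then nonconstant, and $S$ fills $C_G$ by $(\ast)$. Since these classes exhaust $C_f$, the set $S$ fills $C_f$.

Let $C_1,\dots,C_p$ be the classes $C_f$ of the nonconstant polynomials $f$. Then $S\subseteq F\cup\bigcup_i C_i$, and $S$ fills each $C_i$. In particular, $S$ meets every subclass of $C_i$, so $C_i\cap\mathbb N\subseteq\widehat S$.

Conversely, let $n\notin F\cup\bigcup_iC_i$. Choose $q$ divisible by all the moduli and greater than $|n-n'|$ for all $n'\in F$. Then $n+q\mathbb Z$ misses $S$, so $n\notin\widehat S$. ∎

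**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *$S$ has a computable rational density, which is positive exactly when $S$ is infinite.*
2. *Every ultimately periodic superset of $S$ contains all but finitely many elements of $\widehat S$.*

*Proof.* The sets $S$ and $\widehat S$ have the same density. An ultimately periodic set of density zero is finite. Apply this to $\widehat S$ for the first part, and to $\widehat S$ minus the given superset for the second. ∎

Thus a computable finite automaton answers the question "is $\pi\wedge|x|=n$ satisfiable?" correctly for all $n$ outside a set of density zero. Its negative answers are always correct.

## 6 Limits of the Theorem

Proposition 1 shows that the number of exceptions up to $N$ can have order $N/\log N$. The next example shows that it can be hard to tell whether there are infinitely many.

**Proposition 4.** *Consider the quadratic system*
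$$z=xabys\ \wedge\ z=yabxt\ \wedge\ su=ab\ \wedge\ vt=ab$$
*with weight $|z|$. Its spectrum is ultimately periodic if and only if there are finitely many twin primes.*

*Proof.* The first two equations give $|s|=|t|$, and hence $s=t$. The last two make this word both a prefix and a suffix of $ab$, so it is $\epsilon$ or $ab$. By the proof of Proposition 1, $n\in S$ exactly when $n+2$ or $n$ is composite. Therefore
$$\mathbb N\setminus S=\{0,1\}\cup\{p\mid p\text{ and }p+2\text{ are prime}\}.$$
This set has density zero, so it is ultimately periodic exactly when it is finite. ∎

Regular constraints also produce exceptions governed by quadratic reciprocity. We use two classical facts. For coprime $0<r<n$, the *Christoffel word* $c_{n,r}$ is the word of length $n$ whose prefix of length $i$ contains $\lfloor ir/n\rfloor$ letters $b$.

- A word $z$ satisfies $z=xaby=ybax$ for some $x,y$ if and only if $azb=c_{n,r}$ for some coprime $n,r$ with $2\le r\le n-2$ [1, 3, 6].
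- For odd $n$ coprime to $r$, the Jacobi symbol $\left(\frac rn\right)$ equals $(-1)^m$, where $m=\sum_{k=1}^{(n-1)/2}\lfloor 2kr/n\rfloor$. This is Schering's extension of Gauss's lemma.

Let $R$ be the set of words $z$ of odd length for which the number of letters $b$, summed over all even-length prefixes of $azb$, is odd. An automaton that keeps three parities recognises $R$.

**Proposition 5.** *Consider the quadratic constraint $z=xaby\wedge z=ybax\wedge z\in R$.*

1. *The values of $|z|+2$ are exactly the odd nonsquares $n\ge5$.*
2. *A positive proportion of the pairs $(n,r)$ with $0<r<n$ are values of $(|z|+2,|z|_b+1)$ modulo every $q$, yet are not attained.*

*Proof.* By the two facts, $(n,r)$ is attained exactly when $n$ is odd, $2\le r\le n-2$ and $\left(\frac rn\right)=-1$.

If $n$ is a square, the symbol is never $-1$. If $n\geq5$ is an odd nonsquare, it is $-1$ on half of the at least four units modulo $n$. It is $+1$ at $r=1$, so some $r$ in the required range works. This proves the first part.

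For the second part, let $n$ be odd and coprime to $r$. It suffices to treat even $q$. Choose a prime $p\nmid q$ and a positive $r'=pr''\equiv r\pmod q$ with $p\nmid r''$. A prime dividing both $q$ and $r''$ divides $r$, and so does not divide $n$. Hence there is $n_0\equiv n\pmod q$ coprime to $r''$.

For positive $n'\equiv n_0\pmod{4qr''}$, quadratic reciprocity gives $\left(\frac{r'}{n'}\right)=\pm\left(\frac{n'}p\right)$ with a fixed sign. By the Chinese remainder theorem, some such $n'\ge r'+2$ makes this value $-1$. Thus $(n,r)$ is attained modulo $q$.

When $n\equiv3\pmod4$, replacing $r$ by $n-r$ changes the sign of the symbol. So at least half of the coprime pairs with $n\equiv3\pmod 4$ are not attained, and these form a positive proportion of all pairs. ∎

## 7 Related Work and Conclusion

The question studied here comes from the one-variable fragment of Le [12]. Proposition 1 does not affect the decidability of constraints whose only free variable is one length, since these are regular constraints. Lin and Majumdar [13] model the lengths of quadratic equations by counter systems and obtain decidability for certain flat systems. Theorem 1 requires no flatness, but it concerns a single weight and allows exceptions.

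Solution sets of arbitrary word equations are EDT0L languages [4]. Ciobanu and Zetzsche [5] use this to compute a semilinear over-approximation of their Parikh images, which decides counting inequations. The EDT0L property alone cannot give Theorem 1, because $\{a^{2^n}\mid n\in\mathbb N\}$ is EDT0L and its set of lengths is infinite with density zero. We know of no earlier result on the density of the spectra of quadratic systems.

The closest technical work is by Diekert, Natterer and Thumm [8]; see also [7]. They pump a balanced player at a head, for constraint semigroups in the variety **DLG**, and they track how losers change between balanced and unbalanced. Lemma 1 provides this pumping for every finite monoid, and Lemma 3 builds on that bookkeeping. The terms winner and loser come from Rauzy induction. The reduction modulo 3 in Proposition 3 is Minkowski's classical device.

Theorem 1 is modelled on the density-one local–global theorems of Bourgain and Kontorovich [2], although our proof is elementary. Proposition 5 was inspired by the reciprocity obstructions found for Apollonian packings [11] and for matrix semigroups [16].

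*Conclusion.* For a quadratic system with regular constraints, congruences determine the values of a nonnegative weight up to density zero, and these congruences can be computed. We have not obtained a rate of decay for the exceptions or a complexity bound. We also leave open the cases of non-quadratic systems and of signed forms such as $|x|-|y|$.

## Appendix A. Proof of Lemma 1

By symmetry, assume that $V$ begins with $y$ and $U$ begins with $wy$. The word $w$ is nonempty, since a reduction leaves $E$ and so the heads differ. When $y$ wins, the first symbol of $w$ moves to the end of $w$, and the rest of the equation is unchanged.

It suffices to find $\kappa\ge1$ with
$$\mu(w)^\kappa\mu(y)=\mu(y).\tag{5}$$
Indeed, write $w^\kappa=c_1\cdots c_n$ and let $y$ win $n$ times. After the $i$-th step, assign to $y$ the monoid value $\mu(c_{i+1}\cdots c_n)\mu(y)$. By (5) this is a closed walk at $E$, and its matrix is $I+\kappa e_y\bar w$.

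**One player.** Every edge of $\mathcal C$ rotates $w$. Repeat a nonempty closed walk $|w|$ times. Its substitution sends $y$ to $w^\kappa y$ for some $\kappa\geq1$. The substitution of a closed walk preserves $\mu$, so (5) holds.

**At least two players.** Suppose first that $w$ contained no player. Then only $y$ could win at $E$, and the same would hold after each rotation of $w$. So $y$ would be the only player. This proves the last assertion of the lemma.

Take a closed walk at $E$ through all edges of $\mathcal C$. A winner remains a head after its move. Hence, whenever the winner changes, the new winner beats the old one. The relation "wins against" is therefore strongly connected on the players. Since all edge matrices are at least $I$, a sufficiently high power of this walk has a matrix $B$ with
$$B_{z,z'}\ge|UV|\qquad\text{for all players }z,z'.\tag{6}$$

Let $\tau$ be the substitution of that power. It fixes all symbols other than players, and $\mu\circ\tau=\mu$. Composing the identities $\sigma(U)=cU'$ and $\sigma(V)=cV'$ along the walk gives
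$$\tau(U)=pU,\qquad\tau(V)=pV$$
for some $p\in\Omega^*$. This word contains every loser, and so it contains a player.

By (6), the values $\mu(z)$ of all players generate the same two-sided ideal $J$ of $\mathbb M$. If a word $v$ contains a player and is a factor of $\tau(z)$ for some player $z$, then $\mu(v)$ also generates $J$. We apply this to two words.

*The word $wy$.* Write $U=U_1U_2$, where $U_1$ ends in a player $z$ and $U_2$ contains no player. Then $\tau(U_1)=pU_1$. Both $\tau(z)$ and $U_1$ are suffixes of this word, so (6) makes $U_1$ a suffix of $\tau(z)$. As $wy$ is a prefix of $U_1$, the element $\mu(wy)$ generates $J$.

*A common prefix.* The word $\tau(y)$ is a prefix of $pV$, and the longer word $\tau(wy)$ is a prefix of $pU$. Let $v$ be the shorter of $p$ and $\tau(y)$. Then $v$ contains a player and is a prefix of both $\tau(y)$ and $\tau(wy)$. So $\mu(v)$ generates $J$, and both $\mu(y)$ and $\mu(wy)$ lie in $\mu(v)\mathbb M$.

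Finite monoids are stable: if $m\in m'\mathbb M$ and $\mathbb Mm\mathbb M=\mathbb Mm'\mathbb M$, then $m\mathbb M=m'\mathbb M$. Consequently,
$$\mu(w)\mu(y)\mathbb M=\mu(v)\mathbb M=\mu(y)\mathbb M.$$
Left multiplication by $\mu(w)$ thus maps the finite set $\mu(y)\mathbb M$ onto itself. It is a permutation, and its order satisfies (5). ∎

## Appendix B. Proof of Lemma 2

The rational span of $\mathcal K(E)$ is spanned by the products $u\rho$ with $u\in\mathcal D(E)$ and $\rho\in\mathcal P(E)$. It suffices to place all these products in the rational span of $\langle\Theta\rangle$ and then clear denominators.

If $\mathcal C$ has no twist, take $\Theta=I$. Suppose that it has a twist and only one player $y$. Then every node has a twist with the same $e_y$ and $\bar w$, and these vectors span $\mathcal D(E)$ and $\mathcal P(E)$. Take $\Theta=T^k$.

Now assume that there are at least two players. A *block* is a family $PT^kQ$, where $T$ is a twist at some $E'\in\mathcal C$, and $P,Q$ are matrices of walks from $E$ to $E'$ and back. In a product of blocks with distinct variables $k_i$, the coefficient of the monomial $k_i$ is a positive multiple of $u_i\rho_i$, where
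$$u_i=L_iP_ie_{y_i},\qquad\rho_i=\bar w_iQ_iR_i.$$
Here $L_i,R_i\in\Gamma(E)$ are the products of the earlier and the later blocks, evaluated at zero. We have $u_i\ge e_{y_i}$ and $\rho_i\ge\bar w_i$ entrywise. By Lemma 1, each of these vectors has a positive entry at a player.

Build a product $\Theta_1$ of blocks from left to right. Since $L_i\mathcal D(E)=\mathcal D(E)$, we can choose each new block so that $u_i$ is independent of its predecessors, until the $u_i$ span $\mathcal D(E)$. In the same way, build $\Theta_2$ from right to left, with variables $k'_j$ and vectors $u'_j,\rho'_j$, so that the $\rho'_j$ span $\mathcal P(E)$.

Put $\Theta=\Theta_1B\Theta_2$, with $B$ as in (6). The coefficient of $k_ik'_j$ is a positive multiple of
$$(\rho_iBu'_j)\,u_i\rho'_j.$$
The scalar $\rho_iBu'_j$ is positive by (6). These coefficients therefore span all the required products. ∎

## Appendix C. Proof of Lemma 3

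**Positions.** For a rational column vector $\lambda$, the *position* of an occurrence of a symbol is $\bar v\lambda$, where $v$ is the prefix of its side that ends with this occurrence. For a player $z$, let $\Delta_z(\lambda)$ be the absolute difference between the positions of its two occurrences.

Follow an edge of $\mathcal C$ with winner $y$, loser $c$ and matrix $M$, and replace $\lambda$ by $M^{-1}\lambda$. This subtracts $\lambda_c$ from $\lambda_y$. The definition of the edge gives the following rule.

> Every position decreases by $\lambda_c$. The moved occurrence of $c$ is in addition displaced by $\pm\Delta_y(\lambda)$.

For the second statement, note that the old position of this occurrence is $\lambda_c$. Its new position is the old position of the other occurrence of $y$, minus $\lambda_y$.

**Balanced players.** We claim that if a player $z$ is balanced at $E'\in\mathcal C$, then
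$$\varphi_z=0\ \text{ for all }\varphi\in\mathcal D(E')^\perp,\qquad \Delta_z(\lambda)=0\ \text{ for all }\lambda\in\mathcal P(E')^\perp.\tag{7}$$
Walk from $E'$ within $\mathcal C$ until $z$ is a head for the first time. Let $P$ be the matrix of this walk. The variable $z$ never loses along it, so it stays balanced, $Pe_z=e_z$, and $\Delta_z$ is unchanged.

By Lemma 1, the final node has a twist with vectors $e_z$ and $\bar w$. Thus $e_z\in\mathcal D(E')$. Also $\Delta_z(\lambda)=|\bar wP^{-1}\lambda|$, which is zero by (1). This proves (7).

Now follow the given closed walk, replacing $\varphi$ by $\varphi M$ and $\lambda$ by $M^{-1}\lambda$ at each edge. By (1), these vectors stay in the annihilators at the current node, so (7) applies throughout. If the winner is unbalanced, the moved occurrence changes sides. A player that loses such a move is therefore balanced either just before it or just after it.

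**Row vectors.** An edge adds $\varphi_y$ to $\varphi_c$. If $y$ is balanced, nothing changes. If $y$ is unbalanced and $c$ is a player, then by (7) the new value of $\varphi_c$ is $\varphi_y$ or 0. So the maximum of $|\varphi_z|$ over the players never increases. Each edge changes one entry by at most this maximum, which gives $\|\varphi\gamma\|=O(m)$.

**Column vectors.** An edge can change $\Delta_z$ only for $z=c$. If $y$ is balanced, it changes none of these values. If $y$ is unbalanced and $c$ is a player, then by (7) the new value of $\Delta_c$ is $\Delta_y$ or 0. So the values $\Delta_z$ never exceed their initial maximum $\Delta$.

By the rule above, the diameter of the set of all positions grows by at most $\Delta$ per edge. Since $\lambda_c$ is itself a position, each new position has absolute value at most the old diameter plus $\Delta$. All positions are therefore $O(m)$.

The entry of $\lambda$ at a symbol that occurs in the equation is a position or a difference of two positions. The other entries never change. Hence $\|\gamma^{-1}\lambda\|=O(m)$. ∎

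## Appendix D. Proof of Lemma 4

We use Dirichlet's theorem in the following form: if $q\geq1$ and $\gcd(r,q)=1$, the sum of $1/p$ over the primes $p\equiv r\pmod q$ diverges.

**Two variables.** Let $\alpha\neq0$, $\beta$ and $\gamma$ be integers. We claim that the classes
$$\gamma y+(\alpha y+\beta)\mathbb Z\qquad(y\in\mathbb N,\ \alpha y+\beta\ne0)\tag{8}$$
exhaust $\gcd(\alpha,\beta,\gamma)\mathbb Z$.

We may assume that this gcd is 1 and that $\alpha>0$. Put $g=\gcd(\alpha,\beta)$, and write $\alpha=g\alpha'$ and $\beta=g\beta'$. Then $\gamma$ is coprime to $g$.

Fix $e\ge1$. Call a residue $y_0$ modulo $g^e$ *good* if $p^e\nmid\alpha'y_0+\beta'$ for every prime $p\mid g$. Since $\gcd(\alpha',\beta')=1$, the proportion of residues that are not good is at most $\sum_{p\mid g}p^{-e}$.

Represent a good residue by $y_0\in\mathbb N$ with $\alpha'y_0+\beta'>0$. Factor this number as $n_1n_2$, where every prime factor of $n_1$ divides $g$ and $n_2$ is coprime to $g$. Then $gn_1\mid g^e$ and $\gcd(n_2,g\alpha')=1$. For $y=y_0+jgn_1$ with $j\in\mathbb N$,
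$$\alpha y+\beta=gn_1\,(n_2+jg\alpha').$$

Whenever $p=n_2+jg\alpha'$ is prime, it is coprime to $gn_1$. The class (8) then consists of the elements of $\gamma y_0+gn_1\mathbb Z$ with one prescribed residue modulo $p$. By the Chinese remainder theorem, finitely many such primes leave a proportion $\prod(1-1/p)$ uncovered. By Dirichlet's theorem, this proportion can be made arbitrarily small.

The classes (8) therefore exhaust $\gamma y_0+g^e\mathbb Z$ for every good $y_0$. Multiplication by $\gamma$ permutes the residues modulo $g^e$. Letting $e$ tend to infinity proves the claim.

**General case.** We use induction on the number of variables that occur in $A$. After subtracting $f(0)$ and dividing by the gcd of the remaining coefficients, we may assume that $C_f=\mathbb Z$.

Suppose that $A$ is constant, and let $p$ be a prime dividing $A$. Some nonconstant coefficient of $B$ is not divisible by $p$. So for some $i$ we have $B=y_iB_1+B_2$, where $B_1,B_2$ do not involve $y_i$ and $B_1$ is nonzero modulo $p$.

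Being multi-affine, $B_1$ is nonzero modulo $p$ at some point with coordinates in $\{0,1\}$. Fixing that point and varying $y_i$ shows that $B$ takes every value modulo every power of $p$. By the Chinese remainder theorem, $B$ takes every value modulo $A$. The classes in the lemma thus cover $\mathbb Z$.

Otherwise let $y$ be a variable that occurs in $A$, and write
$$f=\alpha xy+\beta x+\gamma y+\delta,$$
where $\alpha\ne0$, $\beta$, $\gamma$ and $\delta$ are polynomials in the remaining variables. With a fresh variable $z$, put
$$\tilde f=\alpha z+\beta x+\gamma y+\delta.$$
Then $C_{\tilde f}=C_f$, and fewer variables occur in $\alpha$ than in $A$. By induction, the classes obtained from $\tilde f$ by varying $z$ exhaust $C_f$.

Each of these classes lies in
$$\delta(a)+\gcd\big(\alpha(a),\beta(a),\gamma(a)\big)\mathbb Z$$
for some natural tuple $a$ with $\alpha(a)\neq0$. By the two-variable case, this last class is exhausted by the classes obtained from $f$ by varying $x$. Transitivity of exhaustion completes the proof. ∎
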